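# The Approximation Thresholds of Two-Stage Non-submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage maximization asks for $k$ elements from which each of $m$ set functions can pick a valuable independent set of a matroid. We determine its approximability for monotone functions with generic submodularity ratio at least $\gamma$ and curvature at most $\alpha$. Unless NP = RP, the threshold for polynomial-time algorithms is
$$\rho=(1-\alpha)\gamma(1-1/e)+\alpha\bigl(1-e^{-\gamma(1-1/e)}\bigr).$$
When each function has its own matroid, we also determine the threshold for polynomially many value queries and unlimited computation. It equals $\max\{\rho,(1-\alpha)\gamma\}$, with no complexity assumption. The proof builds hard functions on the agreement graph of a low-degree test.

**Keywords:** Two-stage maximization · Matroid constraint · Curvature · Generic submodularity ratio · Query complexity

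## 1 Introduction

A set function is submodular if the marginal value of an element never grows as the set grows. Monotone submodular functions can be maximized over a matroid within $1-1/e$ [5], and polynomially many value queries cannot do better [17]. Under curvature $\alpha$, the optimal ratio becomes $1-\alpha/e$ [21].

When many objectives share one large ground set, it is useful to shrink that set once and optimize each objective over what remains. Balkanski et al. [3] formalized this as two-stage submodular maximization and treated cardinality constraints. For a matroid constraint, Stan et al. [20] obtained the ratio $(1-e^{-2})/2$ by replacement greedy, and Li et al. [15] refined it under bounded curvature. Streaming, distributed and online versions appear in [16, 18].

Objectives that are not submodular can be described by the generic submodularity ratio $\gamma$ [11] and the curvature $\alpha$ [4]. Write $\beta=1-\alpha$ and $\tau=1-1/e$. The closest earlier work, by Chang, Liu, Li and Zhang [6, Theorem 2], states for the two-stage problem the ratio
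$$\rho_0=\beta\gamma\tau+(1-\beta\gamma)\kappa,\qquad \kappa=\frac{\gamma}{\gamma+1/\gamma}\bigl(1-e^{-(\gamma+1/\gamma)}\bigr).$$
We know of no better published guarantee for general matroids.

We find the optimal ratio for all $\gamma\in(0,1]$ and $\alpha\in[0,1]$. Put
$$h(z)=\beta\gamma z+\alpha(1-e^{-\gamma z}),\qquad \rho=h(\tau).$$

- A randomized polynomial-time algorithm achieves $\rho-\varepsilon$, even if the functions have different matroids (Theorem 1).
- Achieving $\rho+\varepsilon$ in polynomial time implies NP = RP, even for one common partition matroid (Theorem 2).
- With different matroids, polynomially many value queries and unlimited computation, the threshold is exactly $\max\{\rho,\beta\gamma\}$ (Theorem 3). In particular, Theorem 1 is unconditionally optimal whenever $\alpha\ge0.44$.

| $(\gamma,\alpha)$ | stated in [6] | polynomial time | polynomial queries |
|---|---|---|---|
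| $(1,1)$ | 0.432 | 0.469 | 0.469 |
| $(1,1/4)$ | 0.582 | 0.591 | 0.750 |
| $(1/2,1)$ | 0.184 | 0.271 | 0.271 |
| $(1/10,1)$ | 0.010 | 0.061 | 0.061 |
| $(1/2,0)$ | 0.408 | 0.316 | 0.500 |

At $\alpha=1$, the dependence on $\gamma$ improves from quadratic to linear. As the last row shows, $\rho_0$ exceeds $\rho$ for some parameters. There the guarantee stated in [6] cannot hold unless P = NP, and Remark 1 identifies a faulty step.

Our algorithm uses replacement greedy [20], the removal of a modular part [21, 6], and a distorted objective [12, 6]. It evaluates random subsets of the current solutions, as do non-oblivious local search [8] and the single-stage Poisson exchange algorithms [10, 9]. The hard functions draw on the hidden-set constructions of [17, 12, 1] and the matroids of Balcan and Harvey [2]. Combining coverage hardness with missing information follows Kapralov et al. [13]. Theorem 3 uses the plane-versus-plane graph of Raz and Safra [19]. A test with many planted solutions was recently combined with a Balcan–Harvey matroid in [22], to bound independence queries for matroid intersection. Here the hiding must be done by an objective that obeys both parameters.

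Section 2 fixes notation. Section 3 presents and analyzes the algorithm. Section 4 proves the two hardness results, and Sect. 5 concludes.

## 2 Preliminaries

Let $|V|=n$ and $f(v\mid X)=f(X+v)-f(X)$. The symbol $\bot$ denotes no element, so $T-\bot=T$.

**Definition 1.** The class $\mathcal F(\gamma,\alpha)$ consists of the monotone functions $f:2^V\to\mathbb R_+$ with $f(\emptyset)=0$ such that, for all $X\subseteq Y\subseteq V-v$,
$$f(v\mid X)\ge\gamma f(v\mid Y),\qquad f(v\mid Y)\ge\beta f(v\mid X).$$

Given $f_1,\dots,f_m\in\mathcal F(\gamma,\alpha)$, matroids $(V,\mathcal I_i)$ and $k\le n$, the problem is
$$\mathrm{OPT}=\max_{|S|\le k}F(S),\qquad F(S)=\frac1m\sum_{i=1}^m\ \max_{T\subseteq S,\ T\in\mathcal I_i}f_i(T).\tag{2.1}$$
In [6], all the matroids coincide.

The parameters $\gamma,\alpha$ are known rational constants. Matroids are given by independence oracles. Functions are given by value oracles, which report irrational values to any requested precision. Ratios of randomized algorithms are in expectation. Our algorithm outputs the second-stage sets, while our hardness results apply even to algorithms that output only $S$.

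**Proposition 1 ([14]).** For independent sets $T,O$ of a matroid, there is a map $\pi:O\setminus T\to(T\setminus O)\cup\{\bot\}$ such that every $T-\pi(o)+o$ is independent and no element of $T$ has two preimages.

**Proposition 2 (Feige [7]; see [13, Sect. 2]).** Fix $\delta>0$. Given a family $\mathcal A$ of subsets of $[m]$ and an integer $k_0$, it is NP-hard to distinguish the following cases.

- YES: some $k_0$ members cover $[m]$.
- NO: for every $j$, any $j$ members cover at most a fraction $1-(1-1/k_0)^j+\delta$ of $[m]$.

The statement in [13] covers $j\le c_0k_0$ for any constant $c_0$. For $j>k_0\ln(1/\delta)$ the bound is trivial.

For $f\in\mathcal F(\gamma,\alpha)$, define
$$\ell(T)=\beta\sum_{v\in T}f(\{v\}),\qquad g=f-\ell.$$
By Definition 1, $g$ is monotone and normalized, and
$$\sum_{v\in T}f(\{v\})\ge\gamma f(T),\qquad\text{so}\qquad \ell(T)\ge\beta\gamma f(T).\tag{2.2}$$
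The function $h$ is increasing, concave and 1-Lipschitz on $[0,\infty)$, with $h(0)=0$.

## 3 Problem (2.1) Under Matroid Constraints

### 3.1 Algorithm

Assume $k\ge2$, since $k=1$ is solved by enumeration. Given a set $T$ with $|T|\le k$, place its elements in distinct slots among $k$ slots. Draw $t$ slots independently and uniformly, and empty them. Let $G_t(T)$ be the expected value of $g$ on the surviving elements. It does not depend on the placement, and $G_{t+1}(T)\le G_t(T)$. Define
$$p_t=\Bigl(1-\frac1k\Bigr)^t,\qquad \theta_t=\frac{p_t}{k+1},\qquad \omega_t=\prod_{j=0}^{t-1}(1-\gamma\theta_j),$$
$$\Phi_t(T)=\omega_tG_t(T)+p_t\ell(T).$$
Then $\Phi_0=f$ and $\Phi_k(\emptyset)=0$. Write $\Phi_{i,t}$ for the potential built from $f_i$. Let $\mathcal N_i(T,v)$ consist of the members of $\mathcal I_i$ of the form $T-a$ or $T-a+v$, where $a\in T\cup\{\bot\}$.

**Algorithm 1.**

1. Set $S=T_1=\dots=T_m=\emptyset$.
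2. For $t=k-1,k-2,\dots,0$:
   - For every $i$ and $v\in V$, let $T_{i,v}$ maximize $\Phi_{i,t}$ over $\mathcal N_i(T_i,v)$.
   - Choose $v$ maximizing $\sum_i\Phi_{i,t}(T_{i,v})$.
   - Set $S\leftarrow S+v$, and $T_i\leftarrow T_{i,v}$ for every $i$.
3. Return $S,T_1,\dots,T_m$.

### 3.2 Theoretical Analysis

The first lemma applies the ratio $\gamma$ only to $f$. It assumes no submodularity ratio for $g$.

**Lemma 1.** Let $X,O\subseteq V$, and let $X_o\subseteq X-o$ for each $o\in O$. Then
$$\sum_{o\in O}g(o\mid X_o)\ge\gamma f(O)-\ell(O)-\gamma g(X).$$

*Proof.* Add the elements of $O\setminus X$ to $X$ one at a time. The two inequalities of Definition 1 give, in turn,
$$\sum_{o\in O\setminus X}f(o\mid X_o)\ge\gamma\bigl(f(O\cup X)-f(X)\bigr)\ge\gamma\bigl(f(O)+\ell(X\setminus O)-f(X)\bigr).$$
For $o\in O\cap X$, we have $f(o\mid X_o)\ge\ell(\{o\})\ge\gamma\ell(\{o\})$. Add these inequalities and subtract $\ell(O)$. ∎

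Fix an optimal set $S^*$ with exactly $k$ elements, and optimal second-stage sets $O_i\subseteq S^*$.

**Lemma 2.** For every $T\in\mathcal I_i$ with $|T|<k$,
$$\frac1k\sum_{v\in S^*}\max_{T'\in\mathcal N_i(T,v)}\Phi_{i,t}(T')\ge\Phi_{i,t+1}(T)+\gamma\theta_t(\beta+\alpha\omega_t)f_i(O_i).$$

*Proof.* Drop the index $i$, place $T$ in the slots, and take $\pi$ from Proposition 1. Assign each $o\in O\cap T$ to its own slot. Assign each $o\in O\setminus T$ with $\pi(o)\ne\bot$ to the slot of $\pi(o)$. Extend this to a bijection from $S^*$ to the slots, and let $a_v$ be the content of the slot assigned to $v$.

Put $T^v=T-a_v+v$ for $v\in O$, and $T^v=T-a_v$ otherwise. Both $T$ and $T^v$ belong to $\mathcal N(T,v)$. Hence the left side of the lemma is at least
$$\frac1{k+1}\Bigl(\Phi_t(T)+\sum_{v\in S^*}\Phi_t(T^v)\Bigr).\tag{3.1}$$

Conditioning on the first of $t+1$ draws gives $\sum_vG_t(T-a_v)=kG_{t+1}(T)$. For $o\in O$, placing $o$ in its assigned slot gives
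$$G_t(T^o)-G_t(T-a_o)=p_t\,\mathbb E\,g(o\mid X_o),$$
where $X_o$ is what survives of $T-a_o$ after $t$ uniform draws from the other $k-1$ slots.

Let $X$ be what survives of $T$ after $t$ unrestricted draws. Generate $X_o$ from these same draws, replacing each draw of the slot of $o$ by a fresh draw from the other slots. Then $X_o\subseteq X-a_o\subseteq X-o$. By Lemma 1,
$$\sum_vG_t(T^v)\ge kG_{t+1}(T)+p_t\bigl(\gamma f(O)-\ell(O)-\gamma G_t(T)\bigr).$$
Since $\gamma p_t\le1$ and $G_t\ge G_{t+1}$, it follows that
$$\frac{G_t(T)+\sum_vG_t(T^v)}{k+1}\ge(1-\gamma\theta_t)G_{t+1}(T)+\theta_t\bigl(\gamma f(O)-\ell(O)\bigr).$$
For the modular part,
$$p_t\,\frac{\ell(T)+\sum_v\ell(T^v)}{k+1}=\theta_t\bigl(k\ell(T)+\ell(O)\bigr)\ge p_{t+1}\ell(T)+\theta_t\ell(O).$$
Thus (3.1) is at least $\Phi_{t+1}(T)+\theta_t\bigl(\omega_t\gamma f(O)+(1-\omega_t)\ell(O)\bigr)$. Now apply (2.2). ∎

**Theorem 1.** Algorithm 1 can be implemented in time polynomial in $n,m,1/\varepsilon$ so that, with probability at least $1-\varepsilon$,
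$$\frac1m\sum_if_i(T_i)\ge\Bigl(\frac{k}{k+1}\rho-\varepsilon\Bigr)\mathrm{OPT}.$$
Consequently, for every fixed $\varepsilon>0$, Problem (2.1) has a randomized polynomial-time $(\rho-\varepsilon)$-approximation.

*Proof.* The output is feasible by construction. Suppose first that the potentials are computed exactly. The chosen element is at least as good as the average element of $S^*$, so we may sum Lemma 2 over all $i$ and $t$. We have
$$\Theta:=\sum_{t=0}^{k-1}\theta_t=\frac{k}{k+1}(1-p_k)\ge\frac{k\tau}{k+1},\qquad \sum_{t=0}^{k-1}\gamma\theta_t\omega_t=1-\omega_k\ge1-e^{-\gamma\Theta}.$$
The output therefore has value at least $h(\Theta)\mathrm{OPT}$. By concavity, this is at least $\frac{k}{k+1}\rho\,\mathrm{OPT}$.

Every evaluated set $T$ is independent and has size at most $k$. Hence $0\le g_i(X)\le m\,\mathrm{OPT}$ for $X\subseteq T$. Estimate each expectation from $O((mk/\varepsilon)^2\log(nm/\varepsilon))$ fresh samples. By Hoeffding's inequality, with probability at least $1-\varepsilon$ all errors are at most $\varepsilon\,\mathrm{OPT}/(2k)$. Each round then loses at most $\varepsilon\,\mathrm{OPT}/k$.

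For the last assertion, use exhaustive search when $k\le1/\varepsilon$, and rescale $\varepsilon$. ∎

## 4 Hardness of Problem (2.1)

Section 4.1 constructs functions with a valuable hidden set $O$ and a family of decoys. Section 4.2 uses them without decoys to limit polynomial-time algorithms. Section 4.3 uses the decoys to limit algorithms with unlimited computation.

### 4.1 Hard Functions

Fix a rational $\delta\in(0,1/4)$ and a positive integer $r$. Put
$$\bar\Lambda=\ln(1/\delta),\qquad K=(\bar\Lambda/\delta)^2,\qquad B=\max\{2,\bar\Lambda/\gamma\}.$$
Write $\|A\|=|A|/r$, and $x(A)=\frac1r\sum_{v\in A}x_v$ for $x\in[0,1]^V$. We identify sets with their indicator vectors.

Let $O\subseteq V$ have size $r$. Let $\mathcal C$ be a family of subsets of $V$, which may contain $O$. Assume that distinct $C,C'\in\mathcal C\cup\{O\}$ satisfy
$$\|C\cap C'\|\le\eta,\qquad\text{where}\quad\eta\le\frac{\delta^2}{8(2K)^{3/2}}.\tag{4.1}$$

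Define $\xi(z)=0$ on $[0,\delta]$, and $\xi(z)=-\ln(1+\delta-z)-\gamma(z-\delta)$ on $[\delta,1]$. This function is convex, nondecreasing and $(1/\delta)$-Lipschitz. For $J\subseteq\mathcal C$, let $U_J$ be the union of its members, and put
$$\Lambda_J^0(x)=\delta\sqrt{|J|}+\gamma x(V\setminus U_J),\qquad \Lambda_J(x)=\Lambda_J^0(x)+\xi\bigl(x(O\setminus U_J)\bigr).$$
The *planted function* is $f^O=\beta u+\alpha(1-e^{-\Lambda})$, where
$$\Lambda(x)=\min\Bigl\{\bar\Lambda,\min_{J\subseteq\mathcal C\setminus\{O\}}\Lambda_J(x)\Bigr\},$$
$$u(x)=x(V)-(1-\gamma)\min\bigl\{1,\ x(V\setminus O)+\min\{\delta,x(O)\}\bigr\}.$$
The *reference function* is $f^0=\beta u^0+\alpha(1-e^{-\Lambda^0})$, where
$$\Lambda^0(x)=\min\Bigl\{\bar\Lambda,\min_{J\subseteq\mathcal C}\Lambda^0_J(x)\Bigr\},\qquad u^0(x)=x(V)-(1-\gamma)\min\{1,x(V)\}.$$
The reference function does not depend on $O$.

Call $J\subseteq\mathcal C\setminus\{O\}$ *active at $x$* if $\Lambda_J(x)=\Lambda(x)<\bar\Lambda$. An active family has fewer than $K$ members.

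**Lemma 3.** If $x\le y$, $I$ is active at $x$, and $J$ is active at $y$, then $I\cup J$ is active at $y$.

*Proof.* We first show that $A\mapsto\Lambda_A(y)$ is submodular on the subsets of $I\cup J$. Consider its mixed second difference for adding two members $C,C'$.

- The square-root term contributes at most $-\delta/(4(2K)^{3/2})$, since $|I\cup J|\le2K$.
- The linear term contributes at most $\gamma y(C\cap C')\le\eta$.
- Adding $C$ to any family changes the $\xi$-term by an amount in $[-\eta/\delta,0]$. So this term contributes at most $\eta/\delta$.

By (4.1), the total is nonpositive.

Next, $\Lambda_{I\cap J}(x)-\Lambda_I(x)$ is nondecreasing in $x$, because $U_{I\cap J}\subseteq U_I$ and $\xi$ is convex and nondecreasing. Therefore
$$\Lambda_{I\cup J}(y)-\Lambda_J(y)\le\Lambda_I(y)-\Lambda_{I\cap J}(y)\le\Lambda_I(x)-\Lambda_{I\cap J}(x)\le0.\qquad∎$$

**Lemma 4.** The set function $f^O$ belongs to $\mathcal F(\gamma,\alpha)$.

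*Proof.* Both $u$ and $w=1-e^{-\Lambda}$ are nondecreasing and vanish at $0$. Fix $X\subseteq Y\subseteq V-v$, and let $x=\mathbf 1_X+s\mathbf 1_v$ and $y=\mathbf 1_Y+s\mathbf 1_v$. A prime denotes $r\,d/ds$. All functions involved are Lipschitz, and the statements below hold for almost every $s\in[0,1]$.

Put $a_I(x)=(x(O\setminus U_I)-\delta)^+$ and
$$\nu_I(x)=\Lambda_I(x)+\ln(1-a_I(x))=\Lambda_I^0(x)-\gamma a_I(x).$$
The last expression shows that $\nu_I$ is nonnegative and nondecreasing.

If $\Lambda(x)=\bar\Lambda$, then $w'(x)=0$. If $I$ is active at $x$, then $\Lambda_I-\Lambda$ attains its minimum there, so $\Lambda'(x)=\Lambda_I'(x)$. This gives
$$w'(x)=\begin{cases}0,&v\in U_I,\\ \gamma e^{-\Lambda(x)},&v\notin U_I\cup O,\\ \gamma e^{-\nu_I(x)},&v\in O\setminus U_I,\ a_I(x)=0,\\ e^{-\nu_I(x)},&v\in O\setminus U_I,\ a_I(x)>0.\end{cases}\tag{4.2}$$

We claim that $w'(x)\ge\gamma w'(y)$. Assume $w'(y)>0$. By Lemma 3, there are $I\subseteq J$ active at $x$ and $y$, respectively. Then $v\notin U_J$, and hence $v\notin U_I$. If $v\notin O$, the claim follows from $\Lambda(x)\le\Lambda(y)$. If $v\in O$, use $\Lambda_I(x)\le\Lambda_J(x)$ and $a_I(x)\ge a_J(x)$ to obtain
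$$\nu_I(x)\le\nu_J(x)\le\nu_J(y).$$
The claim again follows from (4.2).

The definition of $u$ gives $\gamma\le u'(x)\le u'(y)\le1$. Thus $u'(x)\ge\gamma u'(y)$, and so $(f^O)'(x)\ge\gamma(f^O)'(y)$.

We also have $w'(x)\le u'(x)$. Indeed, $w'(x)\le1$, and $w'(x)>\gamma$ requires $v\in O$ and $x(O)>\delta$, in which case $u'(x)=1$. Hence
$$(f^O)'(y)\ge\beta u'(y)\ge\beta u'(x)\ge\beta(f^O)'(x).$$
Integrating over $s$ proves both inequalities of Definition 1. ∎

**Lemma 5.**

(a) $f^O(O)\ge1-2\delta$.

(b) Let $\|T\|\le1$. Then $f^O(T)\le1$. If $J\subseteq\mathcal C\setminus\{O\}$ and $\|(T\cap O)\setminus U_J\|\le\delta$, then
$$f^O(T)\le\beta\gamma\|T\|+\alpha\bigl(1-e^{-\gamma\|T\setminus U_J\|}\bigr)+\delta\sqrt{|J|}+\eta|J|.$$

(c) For every $T\subseteq V$ there are $J_T\subseteq\mathcal C$ and $Z_T\subseteq V$, not depending on $O$, such that $|J_T|\le K$, $\|Z_T\|\le B$, and
$$O\notin J_T\ \text{ and }\ \|Z_T\cap O\|\le\delta\quad\Longrightarrow\quad f^O(T)=f^0(T).$$

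*Proof.* (a) We have $u(O)\ge1-\delta$. If $J$ is active at $O$, then $a_J(O)\ge1-K\eta-\delta\ge1-2\delta$, so $e^{-\Lambda(O)}\le2\delta$. If no family is active, then $e^{-\Lambda(O)}=\delta$.

(b) The first bound follows from $u(T)\le\|T\|$. For the second, use $\Lambda(T)\le\Lambda_J(T)=\Lambda_J^0(T)$ and
$$u(T)=\gamma\|T\|+(1-\gamma)(\|T\cap O\|-\delta)^+\le\gamma\|T\|+\eta|J|.$$

(c) If $\Lambda^0(T)<\bar\Lambda$, let $J_T$ attain $\Lambda^0(T)$ and put $Z=T\setminus U_{J_T}$. Then $|J_T|\le K$ and $\|Z\|\le\bar\Lambda/\gamma$. Otherwise let $J_T$ and $Z$ be empty. Since $\Lambda^0\le\Lambda\le\bar\Lambda$, the conditions $O\notin J_T$ and $\|Z\cap O\|\le\delta$ imply $\Lambda(T)=\Lambda^0(T)$.

Moreover, $u(T)=u^0(T)$ if $\|T\|>2$ or $\|T\cap O\|\le\delta$. So take $Z_T=T$ when $\|T\|\le2$, and $Z_T=Z$ otherwise. ∎

### 4.2 Polynomial Time

**Theorem 2.** Fix $\gamma$, $\alpha$ and $\varepsilon>0$. A randomized polynomial-time $(\rho+\varepsilon)$-approximation for Problem (2.1) implies NP = RP, and a deterministic one implies P = NP. This holds even when all functions share one partition matroid.

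*Proof.* We may assume that $\varepsilon$ is rational and $\rho+\varepsilon\le1$. Take an instance of Proposition 2 with $\delta=\varepsilon/8$. Instances with bounded $k_0$ can be solved directly, so assume $1-(1-1/k_0)^{k_0}\le\tau+\delta$. Let $r$ be the length of the instance, and put
$$k=rk_0,\qquad N=rk,\qquad V=[r]\times\mathcal A\times[N].$$
A set is independent if its elements have distinct first coordinates. For $i\in[m]$, let $V_i=\{(j,A,b)\in V:i\in A\}$. We use Sect. 4.1 with $\mathcal C=\emptyset$.

Run the algorithm, up to its time bound, on the efficiently computable functions $T\mapsto f^0(T\cap V_i)$. Let $S$ be its output, or $\emptyset$ if it gives no feasible output. Let $c(S)$ be the fraction of pairs $(i,j)\in[m]\times[r]$ for which $S\cap V_i$ has an element with first coordinate $j$. Accept if $c(S)>\tau+2\delta$.

In the NO case, $S$ has on average at most $k_0$ elements per first coordinate. The bound in Proposition 2 is concave in the number of sets, so $c(S)\le\tau+2\delta$. We never accept.

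In the YES case, fix a cover $\mathcal A^*$ of size $k_0$, and for each $i$ fix a member $A_i\in\mathcal A^*$ containing $i$. Choose independent uniform values $b(j,A)\in[N]$, and set
$$S^*=\{(j,A,b(j,A)):j\in[r],\ A\in\mathcal A^*\},\qquad O_i=\{(j,A_i,b(j,A_i)):j\in[r]\}.$$
The functions $f_i(T)=f^{O_i}(T\cap V_i)$ lie in $\mathcal F(\gamma,\alpha)$ by Lemma 4. By Lemma 5, this planted instance has $1-2\delta\le\mathrm{OPT}\le1$.

The reference run is independent of $S^*$, and any fixed $s$ elements all lie in $S^*$ with probability at most $N^{-s}$. By Lemma 5(c), each query of this run has a different planted answer with probability at most $2^{Br}N^{-\delta r}$. Also, $\Pr[S\cap S^*\ne\emptyset]\le k/N=1/r$.

Thus, with probability $1-o(1)$, the algorithm outputs the same $S$ on the planted instance and $S\cap S^*=\emptyset$. In that event, Lemma 5(b) with $J=\emptyset$ and concavity give $F(S)\le h(c(S))$. Therefore
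$$(\rho+\varepsilon)(1-2\delta)\le\mathbb E\,h(c(S))+o(1)\le\rho+2\delta+\Pr[\text{accept}]+o(1).$$
We accept with probability at least $\varepsilon/2-o(1)$, which gives NP = RP. The reduction has no randomness of its own, so a deterministic algorithm gives P = NP. ∎

**Remark 1.** The function $(1-e^{-z})/z$ is decreasing. Hence $\kappa\le\gamma(1-e^{-2})/2<\gamma(1-e^{-\tau})\le1-e^{-\gamma\tau}$. It follows that $\rho>\rho_0$ exactly when
$$\alpha>\alpha_0:=\frac{(1-\gamma)\kappa}{1-e^{-\gamma\tau}-\gamma\kappa}.$$
Here $\alpha_0<1$ always, and $\alpha_0=0$ when $\gamma=1$.

For $\alpha<\alpha_0$, Theorem 2 rules out the guarantee stated for the deterministic algorithm of [6], unless P = NP. The analysis there asserts that $g=f-\ell$ inherits the ratio $\gamma$. For a counterexample, let $\gamma<1$ and take two elements with singleton values $\gamma$ and joint value $1+\gamma$. Then $\alpha=0$, and $g$ vanishes on both singletons but not on the pair.

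Theorem 2 also holds if the parameters must equal $\gamma$ and $\alpha$ exactly. Add four loops to the matroid. To each function add the example above on two of them, and a function with values $1,1,2-\alpha$ on the other two.

### 4.3 Polynomially Many Value Queries

Unlimited computation would find the cover in Theorem 2. We now construct matroids with very many common bases and turn all but one of these bases into decoys. Fix $\delta$ and an integer $d\ge1$, and let the prime $q$ tend to infinity.

**The ground set.** Call the subspaces of $\mathbb F_q^4$ of dimensions 1, 2 and 3 points, lines and planes. There are $k=(q+1)(q^2+1)$ planes. Each line lies in $D=q+1$ planes, and each point lies in at most $k/q$ planes. Two distinct planes meet in a line, and every plane contains a point of every line.

A *form* on a subspace is a homogeneous polynomial function of degree $d$, possibly zero. Let
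$$V=\{(H,\sigma):H\text{ a plane},\ \sigma\text{ a form on }H\},\qquad n=kq^{\binom{d+2}2}.$$
Distinct elements $(H,\sigma)$ and $(H',\sigma')$ are *adjacent* if $\sigma$ and $\sigma'$ agree on $H\cap H'$. A clique has at most one element on each plane. Let $\mathcal C$ be the family of maximal cliques, and take $r=k$.

Each form $P$ on $\mathbb F_q^4$ gives a clique $O_P=\{(H,P|_H):H\text{ a plane}\}\in\mathcal C$ of size $k$. These $q^{\binom{d+3}3}$ cliques are distinct.

The next two lemmas adapt the near-transitivity argument of [19].

**Lemma 6.** The common neighbors of two distinct nonadjacent elements lie on at most $dk/q$ planes. Consequently, (4.1) holds with $\eta=d/q$ for large $q$.

*Proof.* Let the elements be $(H,\sigma)$ and $(H',\sigma')$. There is a line $L\subseteq H\cap H'$ on which $\sigma-\sigma'$ is nonzero, and this form vanishes at no more than $d$ points of $L$. The plane of a common neighbor meets $L$ and must contain one of these points. This proves the first claim.

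For distinct $C,C'\in\mathcal C$, choose $a\in C\setminus C'$. By maximality, some $a'\in C'$ is not adjacent to $a$. Every element of $C\cap C'$ is a common neighbor of $a$ and $a'$. ∎

**Lemma 7.** Suppose that $W\subseteq V$ has at most $k$ elements, has at most $\sqrt q$ on each plane, and contains no clique larger than $\delta k$. Then $W$ has at most $(2\delta+o(1))k^2$ ordered adjacent pairs.

*Proof.* Put $\zeta=d/\sqrt q$. By Lemma 6, distinct nonadjacent elements have at most $\zeta k$ common neighbors in $W$. By double counting, all but $\sqrt\zeta\,k$ elements of $W$ have at most $\sqrt\zeta\,k^2$ ordered pairs of distinct nonadjacent elements in their neighborhood within $W$.

Suppose such a neighborhood has size at least $2\delta k$. Discard its members that have more than $\delta k/2$ non-neighbors in it. At most $2\sqrt\zeta\,k/\delta$ members are discarded. Any two remaining members have at least $\delta k-2>\zeta k$ common neighbors, so they are adjacent. They form a clique larger than $\delta k$, a contradiction.

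The sum of the degrees is therefore at most $2\delta k^2+\sqrt\zeta\,k^2$. ∎

**The matroids.** The one-dimensional $\mathbb F_{q^2}$-subspaces of $\mathbb F_{q^2}^2\cong\mathbb F_q^4$ partition the points into $q^2+1$ lines. By duality, there is a family of $q^2+1$ lines such that every plane contains exactly one of them. Apply a uniformly random invertible linear map to this family.

For each resulting line $L$ and each form $\lambda$ on $L$, independently choose a uniform bijection $\phi_{L,\lambda}$ from the planes containing $L$ to $[D]$. Put $(H,\sigma)$ in the class
$$\bigl(L,\ \phi_{L,\sigma|_L}(H)\bigr),$$
where $L$ is the chosen line in $H$. These $k$ classes, each of capacity one, define a random partition matroid with rank function $\mathrm{rk}$. Every $O_P$ is a base of it.

For $|S|\le k$, define $J(S)\subseteq\mathcal C$ as follows. Start with $S_0=S$. While some $C\in\mathcal C$ contains more than $\delta k$ elements of $S_0$, add $C$ to $J(S)$ and delete its elements from $S_0$. At the end, $|J(S)|\le1/\delta$. Put $S_1=S\setminus S_0$ and $z=1-\|S_1\|$, so that $\|S_0\|\le z\le1$.

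**Lemma 8.** For large $q$ and every $S$ with $|S|\le k$,
$$\frac{\mathbb E\,\mathrm{rk}(S_0)}k\le1-e^{-z}+2\sqrt\delta,\qquad \frac{\mathbb E\,\mathrm{rk}(S)}k\le1-ze^{-z}+5\sqrt\delta.$$

*Proof.* The expected rank of a set, divided by $k$, is the probability that it meets the class $(L,1)$ for a uniform line $L$ and independent uniform bijections $\phi_{L,\lambda}$. A fixed plane contains $L$ with probability $D/k$. Two fixed distinct planes both contain it with probability $D(D-1)/(k(k-1))\le(D/k)^2$.

Let $b_\lambda(A)$ be the fraction of the planes $H\supset L$ that carry an element $(H,\sigma)\in A$ with $\sigma|_L=\lambda$. Write $b_\lambda=b_\lambda(S_0)$ and $\mu=\max_\lambda b_\lambda$. Then $\mathbb E\sum_\lambda b_\lambda\le z$. Also put
$$Y=\frac1D\bigl|\{(H,\sigma)\in S_1:H\supset L\}\bigr|\ \ge\ \sum_\lambda b_\lambda(S_1).$$
We have $\mathbb EY=1-z$. Since $S_1$ has at most $1/\delta$ elements on each plane, $\operatorname{Var}Y\le1/(\delta D)=o(1)$.

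To bound $\mu$, obtain $W$ from $S_0$ by deleting all elements on planes that carry more than $\sqrt q$ elements of $S_0$. There are at most $k/\sqrt q$ such planes. By Lemma 7,
$$\mathbb E\sum_\lambda b_\lambda(W)^2\le\frac1{D^2}\Bigl(k\cdot\frac Dk+(2\delta+o(1))k^2\cdot\frac{D^2}{k^2}\Bigr)=2\delta+o(1).$$
Now $\mu$ is at most the fraction of deleted planes among those containing $L$, plus $(\sum_\lambda b_\lambda(W)^2)^{1/2}$. Hence
$$\mathbb E\mu\le q^{-1/2}+\sqrt{2\delta+o(1)}\le2\sqrt\delta.$$

Given $L$, let $Q_0$ and $Q$ be the probabilities that $S_0$ and $S$ miss the class $(L,1)$. We claim that
$$Q_0\ge e^{-\sum_\lambda b_\lambda}-\mu,\qquad Q\ge Q_0(1-Y-\mu).\tag{4.3}$$
Both are trivial if $\mu=1$, so assume $\mu<1$. We have $Q_0=\prod_\lambda(1-b_\lambda)$ and $1-b_\lambda\ge e^{-b_\lambda/(1-\mu)}$. Thus $e^{-\sum b_\lambda}\le Q_0^{1-\mu}\le Q_0+\mu$, by the weighted AM–GM inequality. Further,
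$$Q\ge\prod_\lambda\bigl(1-b_\lambda-b_\lambda(S_1)\bigr)^+\ge Q_0\Bigl(1-\frac Y{1-\mu}\Bigr)^+\ge Q_0(1-Y-\mu).$$
This proves (4.3).

Jensen's inequality now gives $\mathbb EQ_0\ge e^{-z}-2\sqrt\delta$. Finally,
$$\mathbb EQ\ge z\,\mathbb EQ_0-\mathbb E|Y-(1-z)|-\mathbb E\mu\ge ze^{-z}-5\sqrt\delta.\qquad∎$$

An algorithm may divide its budget between decoy cliques and scattered elements. The next lemma shows that no division beats both extremes.

**Lemma 9.** For $z\in[0,1]$,
$$\Psi(z):=\beta\gamma(1-ze^{-z})+\alpha\bigl(1-e^{-\gamma(1-e^{-z})}\bigr)\le\max\{\rho,\beta\gamma\}.$$

*Proof.* For $z<1$,
$$\Psi'(z)=\gamma e^{-z}(1-z)\left(\alpha\,\frac{e^{-\gamma(1-e^{-z})}}{1-z}-\beta\right).$$
The fraction has logarithmic derivative $1/(1-z)-\gamma e^{-z}\ge0$. So $\Psi'$ never changes sign from positive to negative, and the maximum is $\Psi(0)=\beta\gamma$ or $\Psi(1)=\rho$. ∎

**Theorem 3.** Fix $\gamma$, $\alpha$ and $\varepsilon>0$. Consider randomized algorithms for Problem (2.1) that make polynomially many value queries, but have unlimited computation and full knowledge of the matroids. The ratio $\max\{\rho,\beta\gamma\}-\varepsilon$ is achievable, and the ratio $\max\{\rho,\beta\gamma\}+\varepsilon$ is not. The latter holds even when all $f_i$ are equal and each $\mathcal I_i$ is a partition matroid.

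*Proof.* Theorem 1 gives $\rho-\varepsilon$. To obtain $\beta\gamma$, query all singletons and solve (2.1) exactly for $\ell_1,\dots,\ell_m$. This suffices because $\beta\gamma f_i\le\ell_i\le f_i$.

For the impossibility, suppose an algorithm makes at most $n^c$ queries when $m=n$. Fix $d$ with
$$\binom{d+3}3>c\left(4+\binom{d+2}2\right).$$
Then $n^c=o\bigl(q^{\binom{d+3}3}\bigr)$.

Sample $m=n$ independent copies of the random matroid. By Hoeffding's inequality, the probability that some set of size at most $k$ has average rank more than $\delta k$ above its expectation is at most $(n+1)^ke^{-2\delta^2n}<1$. Fix matroids for which no such set exists.

Choose $P$ uniformly, put $O=O_P$, and let every $f_i$ equal $f^O$. Lemmas 4 and 6 show that this is a valid instance. Since $O$ is a common base, $\mathrm{OPT}\ge1-2\delta$.

Consider any $S$ with $|S|\le k$ and $O\notin J(S)$. Then $\|S_0\cap O\|\le\delta$, so Lemma 5(b) applies with $J=J(S)$ to every $T\subseteq S$. If $T$ is independent, then $|T|\le\mathrm{rk}(S)$ and $|T\setminus U_J|\le\mathrm{rk}(S_0)$. Average over the matroids, and use concavity and Lemmas 8 and 9. For large $q$, this gives
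$$F(S)\le\Psi(z)+6\sqrt\delta+\sqrt\delta+\eta/\delta\le\max\{\rho,\beta\gamma\}+8\sqrt\delta.\tag{4.4}$$

It remains to show that the output rarely has $O\in J(S)$. A set $Z$ with $\|Z\|\le B$ satisfies $\|Z\cap C\|>\delta$ for fewer than $j=\lceil2B/\delta\rceil$ members $C\in\mathcal C$. Otherwise inclusion–exclusion would give $B\ge j\delta-j^2\eta>B$ for large $q$. By Lemma 5(c), each fixed query therefore distinguishes $f^{O_P}$ from $f^0$ for at most $K+j$ forms $P$.

Fix the algorithm's random bits and answer its first $n^c$ queries by $f^0$. For all but $(K+j)n^c$ forms $P$, these are also the answers of $f^{O_P}$. The algorithm thus returns the same set $S$ for all these forms, and at most $1/\delta$ of them have $O_P\in J(S)$.

Hence (4.4) holds with probability $1-o(1)$. Since $F\le1$, for some $P$ the expected ratio is at most
$$\frac{\max\{\rho,\beta\gamma\}+8\sqrt\delta+o(1)}{1-2\delta}.$$
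Taking $\delta$ small and then $q$ large completes the proof. ∎

The two thresholds coincide exactly when $\alpha\ge\gamma/\bigl(\gamma+e(1-e^{-\gamma\tau})\bigr)$. Since $1-e^{-\gamma\tau}\ge\gamma(1-e^{-\tau})$, this holds for every $\gamma$ once $\alpha\ge0.44$.

## 5 Conclusion

For every generic submodularity ratio and curvature, two-stage maximization under a matroid has polynomial-time threshold $\rho$, assuming NP $\ne$ RP. With one matroid per function, unlimited computation raises the threshold only when solving the modular approximation exactly already beats $\rho$. Two questions remain open. The lower bound in Theorem 3 uses different matroids, so the query threshold for one common matroid is undetermined. Also, Algorithm 1 estimates its potential by sampling, and we do not know whether a deterministic algorithm attains $\rho-\varepsilon$ for all parameters.

## References

1. Bai, W., Bilmes, J.: Greed is still good: maximizing monotone submodular+supermodular (BP) functions. In: ICML (2018)
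2. Balcan, M.-F., Harvey, N.J.A.: Submodular functions: learnability, structure, and optimization. SIAM J. Comput. **47**(3) (2018)
3. Balkanski, E., Krause, A., Mirzasoleiman, B., Singer, Y.: Learning sparse combinatorial representations via two-stage submodular maximization. In: ICML, pp. 2207–2216 (2016)
4. Bian, A.A., Buhmann, J.M., Krause, A., Tschiatschek, S.: Guarantees for greedy maximization of non-submodular functions with applications. In: ICML, pp. 498–507 (2017)
5. Calinescu, G., Chekuri, C., Pál, M., Vondrák, J.: Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput. **40**(6) (2011)
6. Chang, H., Liu, Z., Li, P., Zhang, X.: Two-stage non-submodular maximization. In: TAMC 2022, LNCS 13571, pp. 272–280 (2022)
7. Feige, U.: A threshold of ln n for approximating set cover. J. ACM **45**(4) (1998)
8. Filmus, Y., Ward, J.: Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput. **43**(2) (2014)
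9. Fu, S., Qiao, Y., Tao, D., Wan, Z., Zhang, Q.: Poisson exchange beyond submodularity: effective approximation algorithms for offline and online subset selection over matroids. arXiv:2609.24569
10. Ganz Rozenman, A., Kulik, A., Schwartz, R., Singh, M.: A Poisson process for submodular maximization. arXiv:2605.03071
11. Gong, S., Nong, Q., Sun, T., Fang, Q., et al.: Maximize a monotone function with a generic submodularity ratio. Theor. Comput. Sci. **853**, 16–24 (2021)
12. Harshaw, C., Feldman, M., Ward, J., Karbasi, A.: Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. In: ICML (2019)
13. Kapralov, M., Post, I., Vondrák, J.: Online submodular welfare maximization: greedy is optimal. In: SODA (2013). arXiv:1204.1025
14. Lee, J., Mirrokni, V.S., Nagarajan, V., Sviridenko, M.: Maximizing nonmonotone submodular functions under matroid or knapsack constraints. SIAM J. Discrete Math. **23**(4), 2053–2078 (2010)
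15. Li, Y., Liu, Z., Xu, C., et al.: Two-stage submodular maximization under curvature. J. Comb. Optim. **45** (2023)
16. Mitrovic, M., Kazemi, E., Zadimoghaddam, M., Karbasi, A.: Data summarization at scale: a two-stage submodular approach. In: ICML (2018)
17. Nemhauser, G.L., Wolsey, L.A.: Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res. **3**(3) (1978)
18. Nikolaou, I., Stouras, M., Ioannidis, S., Terzi, E.: Online two-stage submodular maximization. arXiv:2510.19480
19. Raz, R., Safra, S.: A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In: STOC (1997)
20. Stan, S., Zadimoghaddam, M., Krause, A., Karbasi, A.: Probabilistic submodular maximization in sub-linear time. In: ICML, pp. 3241–3250 (2017)
21. Sviridenko, M., Vondrák, J., Ward, J.: Optimal approximation for submodular and supermodular optimization with bounded curvature. Math. Oper. Res. **42**(4) (2017)
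22. Settling the approximability of k-set packing, k-dimensional matching, and k-matroid intersection. arXiv:2612.07662, Sect. 11
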